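# A short proof of Del Pia's theorem on the rank of disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a rational polyhedron, and let $\mathcal L$ be a family of full-dimensional rational lattice-free polyhedra that includes all splits. Del Pia determined which rational inequalities valid for the mixed integer hull of $P$ follow from finitely many disjunctive cuts based on $\mathcal L$. His proof depends on the theorem that iterated split closures converge to the mixed integer hull. We give a short proof that uses no convergence result, only basic polyhedral theory and Meyer's theorem. The key step is to treat the right-hand side of an inequality as an extra continuous variable. The convergence theorem for rational polyhedra then becomes a corollary.

## 1 Introduction

In pure integer programming, finitely many rounds of cutting planes lead from a rational polyhedron to its integer hull, as Chvátal [6] and Schrijver [16] showed. With continuous variables this can fail, even if all split cuts are allowed [7]. It is then natural to ask which inequalities a given supply of disjunctions can produce in finitely many steps. We need some notation to state the answer.

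Throughout, all polyhedra, inequalities and affine functions have rational data. We write points of $\mathbb R^{m+n}$ as $z=(x,y)$, and call $z$ *$x$-integral* if $x\in\mathbb Z^m$. For a polyhedron $P\subseteq\mathbb R^{m+n}$, the convex hull of its $x$-integral points is $P_I$. The projection $(x,y)\mapsto x$ is denoted by proj, and the relative interior by relint. The faces of a polyhedron include the empty set and the polyhedron itself.

A polyhedron $L\subseteq\mathbb R^m$ is *lattice-free* if $\operatorname{relint}L$ has no integral point. A *split* is a set $\{x:\beta\le ax\le\beta+1\}$, where $\beta\in\mathbb Z$ and $a\in\mathbb Z^m$ is primitive, that is, its entries have greatest common divisor one. Let
$$L=\{x:\ell_j(x)\le0,\ j=1,\dots,h\}$$
be full-dimensional and lattice-free, with each $\ell_j$ affine and nonconstant. An *$L$-disjunctive cut* for $P$ is an inequality valid for each of the sets $\{z\in P:\ell_j(x)\ge0\}$. Equivalently, it holds at every $z\in P$ with $x\notin\operatorname{int}L$. If $L$ is a split, it is a *split cut*.

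Let $L(P)$ be the set of points satisfying all $L$-disjunctive cuts for $P$. It is the closed convex hull of finitely many polyhedra, and so is a polyhedron [2]. For a finite sequence $\sigma=(L^1,\dots,L^k)$, put $\sigma(P):=L^k(\cdots L^1(P)\cdots)$. Directly from the definition,
$$P_I\subseteq\sigma(P)\subseteq P,\qquad Q\subseteq P\ \Longrightarrow\ \sigma(Q)\subseteq\sigma(P).\tag{1}$$
In particular, if $\sigma$ is the concatenation of $\sigma_1,\dots,\sigma_h$, then $\sigma(P)\subseteq\sigma_j(P)$ for every $j$.

Let $\mathcal L$ be a family of full-dimensional lattice-free polyhedra in $\mathbb R^m$. An inequality has *finite $\mathcal L$-rank* with respect to $P$ if it is valid for $\sigma(P)$ for some finite sequence $\sigma$ of members of $\mathcal L$. When $\mathcal L$ consists of the splits, we speak of *finite split rank*. A polyhedron $M\subseteq\mathbb R^m$ is *$\mathcal L$-included* if $\operatorname{relint}M\subseteq\operatorname{int}L$ for some $L\in\mathcal L$.

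We write an inequality $cx+dy\le\gamma$ as $g\le0$, where $g(z)=cx+dy-\gamma$. When it is valid for $P_I$, we consider the projections of its tight points and of its violating points:
$$T_g:=\operatorname{proj}\{z\in P_I:g(z)=0\},\qquad V_g:=\operatorname{proj}\{z\in P:g(z)>0\}.$$

Our purpose is to give a simple proof of the following result.

**Theorem 1** (Del Pia [9]). *Suppose that $\mathcal L$ is a family of full-dimensional lattice-free polyhedra that includes all splits, that $P$ is a polyhedron, and that $g\le0$ is valid for $P_I$. Then $g\le0$ has finite $\mathcal L$-rank if and only if each face of $T_g$ that meets $V_g$ is $\mathcal L$-included.*

This theorem extends results on the split rank of intersection cuts by Dey and Louveaux [11] and by Basu, Cornuéjols and Margot [3]. The proof in [9] is an induction whose base case rests on a theorem of Del Pia and Weismantel [10]: the iterated split closures of $P$ converge to $P_I$ in the Hausdorff distance. Averkov [1] has another approach to convergence. It gives Hausdorff convergence for bounded sets, and a weaker form of convergence for unbounded polyhedra without lines.

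We replace the limit argument with a finite one. Suppose that $g<0$ on $P_I$. We regard the bound $t\ge0$ in $g\le t$ as a continuous variable. In the enlarged polyhedron, the face $g=t$ has no $x$-integral point, so some finite sequence of splits removes it. That one sequence improves *every* bound $g\le t$ with $t\ge0$ to $g\le t-\delta$, where $\delta>0$ does not depend on $t$. Repeating it gives $g\le0$. Split closures, their polyhedrality and Hausdorff limits thus disappear from the proof. In addition, one application of Farkas' lemma replaces the analysis of faces of projections in [9, Lemma 4].

The other ideas have known sources. The necessity argument, the induction by tilting the inequality, and the use of a final split when $T_g$ misses $V_g$ come from [9], and we give them in shortened form. To remove a face, we combine the hyperplane sweep of [6, 16] with the mixed integer rounding inequality of Nemhauser and Wolsey [14]. The underlying compatibility of split cuts with faces is also known; see [8]. Repeated passes of splits are used to lower the violation of an inequality in [3] and, for pure integer polyhedra, in the quantitative work of Bhardwaj and Narayanan [4, 5]. We are not aware of an earlier argument that obtains uniform progress by making the bound a variable.

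Since we do not assume convergence, we can deduce it. Let $B$ denote the unit ball.

**Corollary 2** (Del Pia and Weismantel [10]). *For every polyhedron $P$ and every $\epsilon>0$, there is a finite sequence $\sigma$ of splits with $\sigma(P)\subseteq P_I+\epsilon B$.*

The same proof gives a refinement that, for polytopes, goes back to Owen and Mehrotra [15].

**Corollary 3.** *If $\operatorname{proj}P$ is bounded, the splits in Corollary 2 can all be taken of the form $\{x:k-1\le x_i\le k\}$.*

Section 2 contains the proof of Theorem 1, and Section 3 those of the corollaries. Apart from elementary properties of polyhedra and unimodular matrices, Section 2 uses only the following standard facts (see [17]).

* **Attainment.** An affine function that is positive on a polyhedron is bounded below on it by a rational $\delta>0$.
* **Farkas' lemma.** Let $Q$ be a polyhedron and let $f,h_1,\dots,h_r$ be affine. If the set $\{z\in Q:h_i(z)\ge0\text{ for all }i\}$ is nonempty and $f\le0$ on it, then $f+\sum_i\lambda_ih_i\le0$ on $Q$ for some rational $\lambda_i\ge0$.
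* **Meyer's theorem** [13]. For a polyhedron $P$, the set $P_I$ is a polyhedron. If it is nonempty, it has the same recession cone as $P$.

## 2 Main result

We start with three lemmas. The first gives the necessity of the condition in Theorem 1.

**Lemma 1.** *Let $g\le0$ be valid for $P_I$. If some face $M$ of $T_g$ meets $V_g$ and is not $\mathcal L$-included, then $g\le0$ does not have finite $\mathcal L$-rank.*

*Proof.* Call a point $z=(x,y)$ *bad* if $x\in M$ and $g(z)>0$. By assumption, $P$ contains a bad point. It suffices to show that if a polyhedron $Q\supseteq P_I$ contains a bad point $z^0=(x^0,y^0)$, then so does $L(Q)$ for every $L\in\mathcal L$.

Choose $\bar x\in(\operatorname{relint}M)\setminus\operatorname{int}L$. Then $\bar x=\theta x^0+(1-\theta)x^1$ for some $x^1\in M$ and $0<\theta<1$. Since $M\subseteq T_g$, there is a point $z^1=(x^1,y^1)\in P_I$ with $g(z^1)=0$. The point $\theta z^0+(1-\theta)z^1$ lies in $Q$ and is bad. Its projection $\bar x$ is outside $\operatorname{int}L$, so it also lies in $L(Q)$. ∎

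Next we show that splits can remove any face without $x$-integral points.

**Lemma 2.** *If a face $E$ of a polyhedron $Q\subseteq\mathbb R^{m+n}$ contains no $x$-integral point, then $\sigma(Q)\cap E=\emptyset$ for some finite sequence $\sigma$ of splits.*

*Proof.* We use induction on $m$, with $n$ arbitrary. There is nothing to prove if $E=\emptyset$, and this covers the case $m=0$. Otherwise write $E=\{z\in Q:s(z)=0\}$, where $s$ is affine and nonnegative on $Q$.

The polyhedron $\operatorname{proj}E$ has no integral point, so it does not contain arbitrarily large balls. Hence its recession cone is not full-dimensional, and is orthogonal to some primitive $a\in\mathbb Z^m$. Then $ax$ is bounded on $E$. Unimodular changes of the $x$-coordinates map splits to splits, so we may assume that $ax=x_m$.

It now suffices to prove the following step. Repeating it takes an integer upper bound for $x_m$ on $E$ below the minimum of $x_m$ on $E$, and then no point of $E$ is left.

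> If $Q'\subseteq Q$ is a polyhedron, $k\in\mathbb Z$, and $x_m\le k$ on $Q'\cap E$, then $x_m\le k-1$ on $\tau(Q')\cap E$ for some finite sequence $\tau$ of splits.

The set $E':=\{z\in Q'\cap E:x_m=k\}$ is a face of the face $Q'\cap E$ of $Q'$, and hence a face of $Q'$. At none of its points are $x_1,\dots,x_{m-1}$ all integers. Regard $x_m$ as a continuous variable. By induction, finitely many splits in $x_1,\dots,x_{m-1}$ turn $Q'$ into a polyhedron $Q''$ disjoint from $E'$.

If $Q''\cap E=\emptyset$, we are done. Otherwise $x_m<k$ on $Q''\cap E$, so $x_m\le k-\delta$ there for some rational $0<\delta\le1$. Since $Q''\cap E=\{z\in Q'':-s(z)\ge0\}$, Farkas' lemma gives $\lambda\ge0$ such that $x_m\le k-\delta+\lambda s$ on $Q''$. It follows that
$$x_m\le k-1+\frac{\lambda}{\delta}\,s$$
is a split cut for $Q''$. Indeed, it holds when $x_m\le k-1$ because $s\ge0$. It holds when $x_m\ge k$ because then
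$$\lambda s\ \ge\ (x_m-k)+\delta\ \ge\ \delta\,(x_m-k+1).$$
On $E$ this cut reads $x_m\le k-1$, which proves the step. ∎

The next lemma takes the place of the convergence theorem.

**Lemma 3.** *If an affine function $g$ is negative at every $x$-integral point of a polyhedron $P$, then $g\le0$ has finite split rank.*

*Proof.* If $P_I=\emptyset$, apply Lemma 2 with $E=Q=P$. Otherwise $P$ and $P_I$ have the same recession cone, so $g$ is bounded above on $P$. Introduce a continuous variable $t$, and let
$$R:=\{(z,t):z\in P,\ t\ge0,\ g(z)\le t\}.$$
On the face of $R$ defined by $g(z)=t$ we have $g(z)\ge0$, so this face has no $x$-integral point. By Lemma 2, there is a finite sequence $\sigma$ of splits such that $t-g(z)>0$ on $\sigma(R)$. Hence, for some rational $\delta>0$,
$$g(z)\le t-\delta\quad\text{for all }(z,t)\in\sigma(R).$$

Now let $Q\subseteq P$ be a polyhedron on which $g\le t$, for a fixed rational $t\ge0$. Then $Q\times\{t\}\subseteq R$. Since splits involve only $x$, (1) gives
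$$\sigma(Q)\times\{t\}=\sigma(Q\times\{t\})\subseteq\sigma(R).$$
Therefore $g\le t-\delta$ on $\sigma(Q)$.

Choose a positive integer $N$ with $g\le N\delta$ on $P$. Applying $\sigma$ to $P$ a total of $N$ times lowers this bound successively to $(N-1)\delta,\dots,\delta,0$. ∎

We can now prove the theorem.

**Theorem 1.** *Suppose that $\mathcal L$ is a family of full-dimensional lattice-free polyhedra that includes all splits, that $P$ is a polyhedron, and that $g\le0$ is valid for $P_I$. Then $g\le0$ has finite $\mathcal L$-rank if and only if each face of $T_g$ that meets $V_g$ is $\mathcal L$-included.*

*Proof.* Necessity is Lemma 1. For sufficiency, fix $P$ and $\mathcal L$ and use induction on $\dim T_g$. If $T_g=\emptyset$, then $g<0$ on $P_I$ and Lemma 3 applies. So assume that $T_g\ne\emptyset$.

**Claim 1.** *Let $\ell(x)$ be an affine function that is nonpositive on $T_g$ and not identically zero there. Then there is a finite sequence $\sigma$ in $\mathcal L$ such that $g\le0$ on $\{z\in\sigma(P):\ell(x)\ge0\}$.*

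*Proof of claim.* We have $\ell\le0$ on the nonempty set $\{z\in P_I:g(z)\ge0\}$. By Farkas' lemma, $\ell+\lambda g\le0$ on $P_I$ for some $\lambda\ge0$. Put
$$g':=(\ell+\lambda g)+g.$$
Both summands are nonpositive on $P_I$. Hence $g'\le0$ on $P_I$, with equality exactly where $g=\ell=0$. Thus $T_{g'}=\{x\in T_g:\ell(x)=0\}$, a face of $T_g$ of smaller dimension.

At every point $z$ with $x\in T_{g'}$ we have $g'(z)=(\lambda+1)g(z)$. So a face of $T_{g'}$ that meets $V_{g'}$ is a face of $T_g$ that meets $V_g$, and is therefore $\mathcal L$-included. By induction, $g'\le0$ on $\sigma(P)$ for some finite sequence $\sigma$ in $\mathcal L$. Finally, $g'\le0$ and $\ell\ge0$ together imply $g\le0$. ◇

Fix a rational point $\bar x\in\operatorname{relint}T_g$.

*Case 1: $\bar x\in V_g$.* By hypothesis, $T_g$ itself is $\mathcal L$-included. Let $L=\{x:\ell_j(x)\le0,\ j=1,\dots,h\}$ be a member of $\mathcal L$ with $\operatorname{relint}T_g\subseteq\operatorname{int}L$. Each $\ell_j$ is nonpositive on $T_g$ and negative at $\bar x$. Apply Claim 1 to each $\ell_j$, and let $\sigma$ be the concatenation of the resulting sequences. Then $g\le0$ on $\{z\in\sigma(P):\ell_j(x)\ge0\}$ for every $j$. Hence $g\le0$ is an $L$-disjunctive cut for $\sigma(P)$.

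*Case 2: $\bar x\notin V_g$.* Now $g\le0$ on the nonempty set $\{z\in P:x=\bar x\}$. By Farkas' lemma, there is $u\in\mathbb Q^m$ such that
$$g(z)\le u(x-\bar x)\quad\text{for all }z\in P.\tag{2}$$
If $u=0$, then $g\le0$ is already valid for $P$. Otherwise let $a$ be the primitive integral vector that is a positive multiple of $u$, and put $\beta:=a\bar x$.

By (2), $ax\ge\beta$ on $T_g$. Equality holds at the relative interior point $\bar x$, and so it holds on all of $T_g$. The nonempty face $\{z\in P_I:g(z)=0\}$ of $P_I$ contains an $x$-integral point, so $\beta\in\mathbb Z$.

Claim 1, applied to $\ell(x)=ax-\beta-1$, gives a finite sequence $\sigma$ in $\mathcal L$ such that $g\le0$ on $\{z\in\sigma(P):ax\ge\beta+1\}$. By (2), also $g\le0$ on $\{z\in\sigma(P):ax\le\beta\}$. Hence $g\le0$ is a split cut for $\sigma(P)$.

In both cases, $g\le0$ has finite $\mathcal L$-rank. ∎

## 3 Corollaries

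Here we also use Hoffman's error bound [12]: if $Q=\{z:g_i(z)\le0,\ i=1,\dots,r\}$ is a nonempty polyhedron, there is $\kappa>0$ such that, for every $\eta\ge0$, each point satisfying $g_i\le\eta$ for all $i$ lies in $Q+\kappa\eta B$.

**Corollary 2.** *For every polyhedron $P$ and every $\epsilon>0$, there is a finite sequence $\sigma$ of splits with $\sigma(P)\subseteq P_I+\epsilon B$.*

*Proof.* If $P_I=\emptyset$, Lemma 2 gives $\sigma$ with $\sigma(P)=\emptyset$. Otherwise write $P_I=\{z:g_i(z)\le0,\ i=1,\dots,r\}$, take $\kappa$ as above, and choose a rational $0<\eta\le\epsilon/\kappa$. Apply Lemma 3 to each $g_i-\eta$, and let $\sigma$ be the concatenation of the resulting sequences. Then $g_i\le\eta$ on $\sigma(P)$ for all $i$, so $\sigma(P)\subseteq P_I+\epsilon B$. ∎

If $\sigma$ has length $k$, then the $k$-th split closure of $P$ lies between $P_I$ and $\sigma(P)$. Thus Corollary 2 gives the Hausdorff convergence proved in [10].

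**Corollary 3.** *If $\operatorname{proj}P$ is bounded, the splits in Corollary 2 can all be taken of the form $\{x:k-1\le x_i\le k\}$.*

*Proof.* All splits in the proof of Corollary 2 come from Lemma 2, applied to polyhedra on which each of $x_1,\dots,x_m$ is bounded. No change of coordinates is then needed at any level of the induction in that lemma, so every split it uses has the stated form. ∎
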